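# Sharp Bayes Factor Bounds for Linear Interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood can rank models that all fit the data exactly, and recent approximations suggest that its preference for an $\ell^1$ regularizer over ridge grows with model size. We ask how large or small the exact Bayes factor between an $\ell^p$ prior and the ridge prior can be. Each prior receives its best temperature, there are $n$ observations, and the design, responses and number of features are arbitrary. For every $1\le p<\infty$ we determine both extremes up to a factor $1+o(1)$ as $n\to\infty$. For the LASSO prior they are $(\frac12\log\pi)^{n/2}$ and $(\pi n/2e)^{n/2}$. At this precision, overparameterization widens the range in only one direction, against sparsity. The main ingredients are sharp pointwise Gaussian bounds on the dual prior. They also apply to noisy regression and classification, and give a sharp bound for noncentral sections of the cube.

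## 1 Introduction

When a model has more parameters than observations, training error cannot choose between its solutions, and a *regularizer* makes the choice. One then needs a way to compare regularizers. The Interpolating Information Criterion (IIC) of Hodgkinson et al. (2023) does this by approximating the marginal likelihood, optimized over the temperature of the prior.

Hu and Hodgkinson (2026) computed the IIC for linear interpolators with $\ell^p$ regularizers, for $p=1$ and $p\ge2$, and split it into regularization and sharpness terms. They found that for $p=1$ both terms can fall as features are added. They suggested that large sparse models may therefore have the highest marginal likelihood.

This raises a question about the quantity being approximated: *how much can the regularizer matter, and does overparameterization make it matter more?* With $d$ features, comparing two priors coordinate by coordinate costs a factor exponential in $d$. We show that the dependence on $d$ disappears, and find the optimal dependence on $n$.

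**Contribution.** Our main finding is the following.

> Compare the range of the $\ell^p$-versus-ridge Bayes factor over all model sizes with its range at $d=n$. Up to a factor $1+o(1)$:
>
> - **Smooth regularization** ($p>2$): neither end moves.
> - **Sparse regularization** ($1\le p<2$): the best case does not move, and the worst case becomes exponentially worse, at an explicit rate.

Along the way, we obtain:

- optimal pointwise comparisons between the dual prior and a Gaussian, for all $n$ and $d$;
- designs that attain or approach each extreme.

Section 2 discusses earlier work and Section 3 defines the Bayes factor. Section 4 states the results, and Section 5 evaluates the constants. Proofs are in the appendices.

## 2 Background and Related Work

**Comparing Regularizers.** At $d=n$, comparing Laplace and Gaussian priors is a classical test of normality (Spiegelhalter, 1980). Griffin and Hoff (2017) test the Laplace prior within the $\ell^p$ family in regression. The formulas of Hu and Hodgkinson (2026) are first-order expansions at low temperature, and for $p>2$ they require $d\le np/(p-2)$. These works do not determine the range of the exact Bayes factor.

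**Marginals of Product Measures.** The marginal likelihood of an interpolator is the density of a linear image of a product measure. Bounds on the maximum of such a density were given by Rudelson and Vershynin (2015) and Livshyts et al. (2016), and the optimal constant in every dimension was recently obtained by Vu Khac Ky (2026). For $\ell^p$ priors, the value at the origin is controlled by the section inequalities of Vaaler (1979) and Meyer and Pajor (1988). Optimizing the temperature requires bounds *away* from the origin. For the cube, König and Rudelson (2020) give noncentral lower bounds with non-sharp constants. They also record an upper bound of König and Koldobsky for hyperplanes.

**Techniques.** We apply the Brascamp–Lieb inequality to sections as Ball (1989) did, and use peakedness as Vaaler (1979) did. For $p<2$, we use convexity in Gaussian mixing variables as in Eskenazis et al. (2018), and monotonicity in those variables as in Sellke (2024). Our sharp lower bound replaces one feature at a time, in the manner of Lindeberg. The new device is a comparison function with different covariance matrices in its determinant and its exponent.

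## 3 Notation and Preliminaries

Let $X\in\mathbb R^{n\times d}$ have full row rank, and let $Y\in\mathbb R^n\setminus\{0\}$. Write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Implicit constants depend only on $p$.

### 3.1 Marginal Likelihood

Let $\theta\in\mathbb R^d$ have independent coordinates with density
$$f_p(t)=N_p^{-1}e^{-|t|^p/p},\qquad N_p=2p^{1/p}\Gamma(1+1/p).$$
The *dual prior* is the density of $X\theta$,
$$\pi_p^*(y)=\det(XX^\top)^{-1/2}\int_{X\theta=y}\prod_{j=1}^d f_p(\theta_j)\,d\mathcal H^{d-n}(\theta).$$
The prior proportional to $e^{-\|\theta\|_p^p/\tau}$ is the law of $\theta/t$, where $\tau=p/t^p$. Its marginal likelihood in the interpolating limit is $t^n\pi_p^*(tY)$. We study
$$Z_p=\sup_{t>0}t^n\pi_p^*(tY),\qquad \mathrm{BF}_p=Z_p/Z_2 .$$
Thus $-\frac2n\log Z_p$ is the quantity that the IIC approximates, up to an additive constant. The symbols $\inf\mathrm{BF}_p$ and $\sup\mathrm{BF}_p$ refer to all $d\ge n$, $X$ and $Y$, with $n$ fixed.

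### 3.2 Constants

Let $\sigma^2$ be the variance of $f_p$, and put
$$\delta=\frac1p-\frac12,\qquad D=\mathrm{KL}(f_p\,\|\,\varphi_{\sigma^2}).$$
The moments are $\mathbb E|\theta_1|^k=p^{k/p}\,\Gamma(\frac{k+1}p)/\Gamma(\frac1p)$. In particular $\mathbb E|\theta_1|^p=1$, which gives
$$\sqrt{2\pi}\,\sigma/N_p=e^{D+\delta}.\tag{1}$$
Our results involve the constants
$$\kappa_p=\frac{e^{D}}{\sigma}=\frac{f_p(1)}{\varphi(1)},\qquad\qquad \rho_p=\frac1\sigma\Big(1+\frac D\delta\Big)^{\delta}\quad(p<2).$$
Note that $\rho_p<\kappa_p$. For the LASSO prior, $\kappa_1^2=\pi/(2e)$ and $\rho_1^2=\frac12\log\pi$.

## 4 Bayes Factors for Linear Interpolators

### 4.1 Bayes Factors at the Interpolation Threshold

We begin with the benchmark $d=n$, where the only interpolator is $\theta^*=X^{-1}Y$. Maximizing over $t$ gives $Z_p=|\det X|^{-1}N_p^{-n}\big(n/(e\|\theta^*\|_p^p)\big)^{n/p}$, and hence the following elementary formula.

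**Proposition 4.1.** *If $d=n$, then*
$$\mathrm{BF}_p=\Big(\kappa_p\,n^{\delta}\,\|\theta^*\|_2/\|\theta^*\|_p\Big)^n .$$
*Its extreme values are $\kappa_p^n$, attained when all $|\theta_j^*|$ are equal, and $(\kappa_pn^\delta)^n$, attained when $\theta^*$ has one nonzero entry.*

### 4.2 Bayes Factors with Smooth Regularization

For $p>2$, additional features leave this range essentially unchanged.

**Theorem 4.2.** *Let $2<p<\infty$.*

*(a) For all $X$ and $y$,*
$$\pi_p^*(y)\le\kappa_p^n\,\varphi_{XX^\top}(y).$$
*Consequently $\sup\mathrm{BF}_p=\kappa_p^n$ for every $n$.*

*(b) As $n\to\infty$, $\ \inf\mathrm{BF}_p=(1-o(1))(\kappa_pn^\delta)^n$.*

The coordinatewise bound $f_p\le\kappa_p\varphi$ would give (a) with $\kappa_p^d$. The theorem says that the $d-n$ directions along the interpolating manifold cost nothing. Letting $p\to\infty$ gives a geometric consequence.

**Corollary 4.3.** *If $\mathcal M\subset\mathbb R^d$ is an affine subspace of codimension $n$ at distance $R$ from the origin, then*
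$$\mathrm{vol}_{d-n}\big(\mathcal M\cap[-1,1]^d\big)\le 2^{d-n}e^{(n-R^2)/2}.$$
*Equality holds for the faces of codimension $n$.*

In particular, no section at distance at least $\sqrt n$ has larger volume than a face. For $n=1$, this last statement follows from the König–Koldobsky bound.

### 4.3 Bayes Factors with Sparse Regularization

One might expect Theorem 4.2(a) simply to reverse when $p<2$. It does not: the correct constant is $\rho_p$.

**Theorem 4.4.** *Let $1\le p<2$ and $s=(1+D/\delta)^{2\delta}$.*

*(a) For all $X$ and $y$,*
$$\pi_p^*(y)\ge\rho_p^n\,\varphi_{sXX^\top}(y).\tag{2}$$
*More generally, let $\epsilon\sim\mathcal N(0,\Sigma)$ be independent noise with $\Sigma\succ0$, and let $H=sXX^\top(\Sigma+sXX^\top)^{-1}$. The density of $X\theta+\epsilon$ at $y$ is at least*
$$\det\big(I+(\rho_p^{-2}-1)H\big)^{-1/2}\,\varphi_{\Sigma+sXX^\top}(y).\tag{3}$$

*(b) For every $n$, $\ \rho_p^n\le\inf\mathrm{BF}_p\le(1+O(1/n))\,\rho_p^n$.*

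*(c) As $n\to\infty$, $\ \sup\mathrm{BF}_p=(1+o(1))(\kappa_pn^\delta)^n$.*

For the LASSO prior $s=\log\pi$, and the sharp range is
$$\boxed{\ \Big(\frac{\log\pi}2\Big)^{n/2}\ \le\ \mathrm{BF}_1\ \le\ (1+o(1))\Big(\frac{\pi n}{2e}\Big)^{n/2}.\ }$$

The designs approaching the lower end have two blocks. A fraction $1/\log\pi\approx87\%$ of the observations have one feature each and equal responses. Each remaining observation has response zero and many copies of its own feature. Averaging over these copies smooths away the peak of the Laplace prior at zero.

The pointwise bounds can be integrated against any likelihood that depends on $\theta$ through $X\theta$. Hence $\mathrm{BF}_p\ge\rho_p^n$ for $p<2$, and $\mathrm{BF}_p\le\kappa_p^n$ for $p>2$, also hold for noisy regression and logistic classification.

For Gaussian noise, (3) says more. Its prefactor is at least $\exp(-\frac12(\rho_p^{-2}-1)\operatorname{tr}H)$, and $\operatorname{tr}H$ is the number of effective degrees of freedom of the ridge fit. A tuned LASSO prior therefore loses at most $0.374$ nats per degree of freedom to any ridge prior.

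## 5 Numerical Illustration

**Size of the Constants.** The table evaluates the range of $-\frac2n\log\mathrm{BF}_p$, which is the scale of the IIC. Negative values favor the $\ell^p$ prior. Constants are rounded, and terms of order $o(1/n)$ are omitted.

| Regularizer | Best case | Worst case |
|---|---|---|
| $p=1$ | $0.548-\log n$ | $0.558$ |
| $p=3/2$ | $0.218-\frac13\log n$ | $0.218$ |
| $p=3$ | $-0.279$ | $\frac13\log n-0.279$ |
| $p=4$ | $-0.455$ | $\frac12\log n-0.455$ |

The LASSO lower bound is already accurate in small samples. For $n=8$, the minimum at $d=n$ is $\kappa_1^8\approx0.11151$. Two-block designs with one zero response approach $0.10732$, which agrees with $\rho_1^8$ to the digits shown.

**Comparison with the IIC.** Take $n=1$, $Y=1$ and $X=(1,\frac12,\dots,\frac12)$. The formulas of Hu and Hodgkinson (2026) give $0$ for ridge and $2\log2-2(d-1)\log\frac43$ for $\ell^1$. However, $\pi_1^*$ is a mixture of centered one-dimensional Gaussians, so $\mathrm{BF}_1\le1$ for every $d$. The growing advantage in this example comes from using a low-temperature expansion at a temperature that is not small.

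## 6 Conclusion

The sample size alone limits how much evidence can be gained or lost by replacing ridge with an $\ell^p$ regularizer. A smooth regularizer can gain only a constant per observation but can lose order $\log n$ per observation. For a sparse regularizer the situation is reversed. Square designs asymptotically attain three of the four extremes. The fourth needs overparameterization and favors ridge.

**Limitations.** These are extremal statements about marginal likelihood, and they do not describe typical data or test error. Theorems 4.2(b) and 4.4(c) are asymptotic in $n$. We have not treated $p<1$.

## References

- K. Ball (1989). Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376.
- A. Eskenazis, P. Nayar, T. Tkocz (2018). Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* 46. arXiv:1611.04921.
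- M. Griffin, P. Hoff (2017). Testing sparsity-inducing penalties. arXiv:1712.06230.
- L. Hodgkinson, C. van der Heide, R. Salomone, F. Roosta, M. Mahoney (2023). The interpolating information criterion for overparameterized models. arXiv:2307.07785.
- Q. Hu, L. Hodgkinson (2026). A regularization-sharpness tradeoff for linear interpolators. arXiv:2602.12680.
- M. Kanter (1977). Unimodality and dominance for symmetric random vectors. *Trans. Amer. Math. Soc.* 229.
- H. König, M. Rudelson (2020). On the volume of non-central sections of a cube. *Adv. Math.* 360. arXiv:1908.09358.
- G. Livshyts, G. Paouris, P. Pivovarov (2016). On sharp bounds for marginal densities of product measures. *Israel J. Math.* 216. arXiv:1507.07949.
- M. Meyer, A. Pajor (1988). Sections of the unit ball of $\ell_p^n$. *J. Funct. Anal.* 80.
- M. Rudelson, R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*
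- M. Sellke (2024). Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv:2402.18737.
- D. Spiegelhalter (1980). An omnibus test for normality for small samples. *Biometrika* 67.
- J. Vaaler (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.* 83.
- Vu Khac Ky (2026). Maximal sections of the cube. arXiv:2611.30144.

## Appendix A. Known Inequalities

**Lemma A.1** (Geometric Brascamp–Lieb inequality in Gaussian form; Ball, 1989). *Let $\zeta$ be a standard Gaussian vector on a subspace of $\mathbb R^d$, and let $c_j=\mathbb E\zeta_j^2$. For measurable $g_j\ge0$,*
$$\mathbb E\prod_jg_j(\zeta_j)\le\prod_j\big(\mathbb E\,g_j(\zeta_j)^{1/c_j}\big)^{c_j},$$
*where a factor with $c_j=0$ is read as $g_j(0)$.*

One even density is *more peaked* than another if it gives at least as much mass to every symmetric convex set. On $\mathbb R$, this holds if their difference is first nonnegative and then nonpositive on $(0,\infty)$.

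**Lemma A.2** (Kanter, 1977; Vaaler, 1979). *Let $XX^\top=I$. Suppose each $g_j$ is an even log-concave density more peaked than $\ell_j^{-1}e^{-\pi z^2/\ell_j^2}$. Then*
$$\int_{\ker X}\prod_jg_j(z_j)\,dz\ge\det\big(X\operatorname{diag}(\ell_j^2)X^\top\big)^{-1/2}.$$

Indeed, Kanter's theorem says that peakedness passes to products of even log-concave densities. Apply it to $\{\|Xz\|_2\le\varepsilon\}$, use that an even log-concave marginal is largest at zero, and let $\varepsilon\to0$.

**Lemma A.3** (Meyer and Pajor, 1988). *If $1\le p\le2$ and $XX^\top=I_n$, then $\pi_p^*(0)\le N_p^{-n}$.*

For $p<2$ we also use that $f_p=\mathbb E\varphi_W$ for a positive random variable $W$ (Eskenazis et al., 2018, Theorem 2). Finally, Harris's inequality states that a coordinatewise increasing function and a coordinatewise decreasing function of independent variables have nonpositive covariance.

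## Appendix B. Proofs of the Main Results

The Bayes factor is unchanged by $(X,Y)\mapsto(AX,cAY)$ for invertible $A$ and $c\ne0$. The pointwise bounds are likewise invariant under $(X,y)\mapsto(AX,Ay)$. When convenient, we therefore assume $XX^\top=I$ and $\|Y\|_2=1$. In that case $Z_2=(n/2\pi e)^{n/2}$, and
$$N_p^{1-n}\sup_{t>0}t^nf_p(t)=N_p^{-n}(n/e)^{n/p}=(\kappa_pn^\delta)^nZ_2,\tag{4}$$
with the supremum attained at $t=n^{1/p}$.

### B.1 Proof of Theorem 4.2(a): Upper Bound for $p>2$

Put $\eta=\frac12-\frac1p$ and $\Psi(t)=|t|^p/p-t^2/2+\eta\ge0$, so that $f_p=\kappa_p\varphi e^{-\Psi}$. We first prove a one-dimensional estimate. Here and below, $\psi$ is the digamma function.

**Lemma B.1.** *For $a\in\mathbb R$ and $0<c\le1$, $\ \mathbb E\exp\big(-\Psi(a+\sqrt cG)/c\big)\le1/\kappa_p$.*

*Proof.* The function
$$h(x)=x(\log x-\psi(x))=\int_0^\infty k(u/x)e^{-u}\,du,\qquad k(t)=\frac1{1-e^{-t}}-\frac1t,$$
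is decreasing, because $k'(t)=t^{-2}-(2\sinh(t/2))^{-2}>0$. For an odd integer $j\ge1$, set
$$L(\xi)=\log\frac{\xi^{-(j-1)\xi}\,\Gamma(j\xi)}{\Gamma(\xi)}-\xi\log(j^je^{1-j}).$$
Then $L'(\xi)=(h(\xi)-h(j\xi))/\xi\ge0$. By the moment formula, $L(1/p)\le L(1/2)$ gives
$$\mathbb E\theta_1^{j-1}\le(j^{-j}e^{j-1})^\eta\,\mathbb EG^{j-1}\le(c^je^{1/c-1})^\eta\,\mathbb EG^{j-1}.$$
The second inequality holds because $c^je^{1/c}$ is minimized at $c=1/j$. Summing the exponential series yields
$$\mathbb Ee^{b\theta_1}\le(ce^{1/c-1})^\eta\exp(b^2c^{2\eta}/2).\tag{5}$$
Take $b=ac^{1/p-1}$, so that $b^2c^{2\eta}=a^2/c$. Substituting $t=c^{1/p}z$, the expectation in the lemma equals
$$\frac1{\sqrt{2\pi c}}\int e^{-(|t|^p/p-at+a^2/2+\eta)/c}\,dt=\frac{N_p}{\sqrt{2\pi}}\,c^{-\eta}e^{-\eta/c}e^{-a^2/2c}\,\mathbb Ee^{b\theta_1}.$$
By (5) and (1), this is at most $N_pe^{-\eta}/\sqrt{2\pi}=1/\kappa_p$. ∎

Now let $XX^\top=I$ and $a=X^\top y$, and let $\zeta$ be standard Gaussian on $\ker X$. Then $a\perp\ker X$ and $\sum_jc_j=d-n$. Lemmas A.1 and B.1 give
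$$\pi_p^*(y)=\kappa_p^d\,\varphi_I(y)\,\mathbb E\prod_je^{-\Psi(a_j+\zeta_j)}\le\kappa_p^d\,\varphi_I(y)\prod_j\kappa_p^{-c_j}=\kappa_p^n\varphi_I(y).$$
Hence $\mathrm{BF}_p\le\kappa_p^n$, and Proposition 4.1 supplies equality. ∎

For Corollary 4.3, write $\mathcal M=\{\theta:X\theta=y\}$ with $XX^\top=I$ and $\|y\|_2=R$. Then
$$f_p(1)^d\,\mathrm{vol}_{d-n}(\mathcal M\cap[-1,1]^d)\le\pi_p^*(y)\le f_p(1)^ne^{(n-R^2)/2},$$
and $f_p(1)\to\frac12$ as $p\to\infty$. ∎

### B.2 Proof of Theorem 4.2(b): Lower Bound for $p>2$

By (4) and Proposition 4.1, it suffices to apply the following lemma at $t=n^{1/p}$.

**Lemma B.2.** *If $XX^\top=I$ and $t=\|y\|_2\to\infty$, then $\pi_p^*(y)\ge(1-o(1))N_p^{1-n}f_p(t)$, uniformly in $n$, $d$, $X$ and the direction of $y$.*

*Proof.* For real $a$, define
$$k_a(z)=\sqrt{f_p(z+a)f_p(z-a)}=e^{-\beta(a)}g_a(z),$$
where $g_a$ is an even log-concave probability density. Let $(a_j)=X^\top y$, so that $\sum_ja_j^2=t^2$. Symmetrizing in $z$ and applying the AM–GM inequality gives
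$$\pi_p^*(y)\ge\int_{\ker X}\prod_jk_{a_j}(z_j)\,dz.\tag{6}$$

Write $V(z)=|z|^p/p$. For $a,z\ge0$ we have $V'(z+a)+V'(z-a)\ge2V'(z)$. This follows from convexity of $z^{p-1}$ if $z\ge a$, and from its superadditivity if $z<a$. Thus $g_a/f_p$ is nonincreasing on $(0,\infty)$, and $g_a$ is more peaked than $f_p$. In turn, $f_p$ is more peaked than $N_p^{-1}e^{-\pi z^2/N_p^2}$, by a single crossing. So Lemma A.2 applies to every $g_{a_j}$ with $\ell_j=N_p$.

Next, Taylor's theorem gives
$$k_a(z)\ge f_p(a)\exp(-C_0|a|^{p-2}z^2)\qquad(|z|\le|a|).\tag{7}$$
We claim that
$$\beta(a)\le\bar\beta(a):=|a|^p/p+C\log(1+a^2).$$
For $|a|\ge1$, integrate (7) over $|z|\le|a|^{1-p/2}$. For $|a|\le1$, Jensen's inequality gives $\beta(a)\le\mathbb EV(\theta_1+a)-\mathbb EV(\theta_1)=O(a^2)$.

The ratio $\bar\beta(a)/a^2$ is bounded on bounded intervals and eventually increases to infinity. For large $T$, its maximum over $0<|a|\le T$ is therefore attained at $T$. Set $\varepsilon=t^{-p}\log^2t$ and $T^2=(1-\varepsilon)t^2$.

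*Case 1: all $|a_j|\le T$.* For large $t$,
$$\sum_j\beta(a_j)\le\frac{t^2\bar\beta(T)}{T^2}=\frac{t^p}p(1-\varepsilon)^{p/2-1}+O(\log t)\le\frac{t^p}p.$$
Then (6) and Lemma A.2 give $\pi_p^*(y)\ge N_p^{-n}e^{-t^p/p}$.

*Case 2: one coordinate, say $a_1$, has $|a_1|>T$.* Then $\sum_{j\ge2}\beta(a_j)=O(\varepsilon t^2)=o(1)$. The first column $x_1$ of $X$ satisfies $1-\varepsilon\le\|x_1\|_2^2\le1$, since $a_1=x_1^\top y$.

Put $\ell=t^{(1-p)/2}$. By (7), $k_{a_1}$ is at least $(1-o(1))\ell f_p(t)$ times the uniform density on $[-\ell/2,\ell/2]$. This density satisfies the hypothesis of Lemma A.2 with $\ell_1=\ell$. The determinant in that lemma is
$$N_p^{2n-2}\big(N_p^2(1-\|x_1\|_2^2)+\ell^2\|x_1\|_2^2\big)\le(1+o(1))N_p^{2n-2}\ell^2,$$
because $\varepsilon/\ell^2\to0$. Substituting into (6) completes the proof. ∎

### B.3 Proof of Theorem 4.4(a): Lower Bound for $p<2$

Put $x_0=(1+D/\delta)^{1/2}$ and $r=\sigma^2/s=\rho_p^{-2}$. In this subsection, $f=\mathbb E\varphi_W$ denotes the density of the rescaled coordinate $\theta_1/\sqrt s$, so $\mathbb EW=r$. Since $s^{p/2}=x_0^{2-p}$, equation (1) gives
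$$f=r^{-1/2}\varphi\,e^{U},\qquad U(x)=\frac{x^2}2-\frac{x_0^{2-p}|x|^p}p+\delta x_0^2\ \ge\ \delta(|x|-x_0)^2.\tag{8}$$
The inequality follows from the AM–GM bound $x_0^{2-p}|x|^p\le(2-p)x_0|x|+(p-1)x^2$. Integrating (8) shows that $r>1$.

The theorem reduces to the following scalar inequality.

**Lemma B.3.** *If $0<v\le u\le rv$ and $z\ge0$, then*
$$\mathbb E\big[(u+W)^{-1/2}e^{-z/(v+W)}\big]\ge(u+r)^{-1/2}e^{-z/(v+1)}.$$

#### B.3.1 Replacing One Feature at a Time

Fix $y$. For $\Sigma\succ0$ and $K\succeq0$, define
$$F(\Sigma,K)=\det\big(2\pi(\Sigma+rK)\big)^{-1/2}\exp\Big(-\tfrac12y^\top(\Sigma+K)^{-1}y\Big).$$
We claim that, for every $x\in\mathbb R^n$,
$$\mathbb E\,F(\Sigma+Wxx^\top,K)\ge F(\Sigma,K+xx^\top).\tag{9}$$
Assume $x\ne0$. Let $A=\Sigma+rK$ and $B=\Sigma+K$, and put
$$u=\frac1{x^\top A^{-1}x},\qquad v=\frac1{x^\top B^{-1}x},\qquad a=v\,x^\top B^{-1}y.$$
Since $B\preceq A\preceq rB$, we have $v\le u\le rv$. For $w\ge0$, the rank-one update formulas read
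$$\det(A+wxx^\top)=\frac{u+w}u\det A,\qquad y^\top(B+wxx^\top)^{-1}y=y^\top B^{-1}y-\frac{a^2}v+\frac{a^2}{v+w}.$$
After common factors are cancelled, (9) is Lemma B.3 with $z=a^2/2$.

Let $x_1,\dots,x_d$ be the columns of $\sqrt sX$, and let $W_1,\dots,W_d$ be independent copies of $W$. The density of $X\theta+\epsilon$ at $y$ is
$$\mathbb E\,F\Big(\Sigma+\sum_jW_jx_jx_j^\top,\ 0\Big).$$
Apply (9) to each column in turn, conditioning on the remaining $W_j$. This gives the lower bound $F(\Sigma,sXX^\top)$, which is (3). The density $\pi_p^*$ is positive and log-concave, hence bounded and continuous. Letting $\Sigma\to0$ therefore gives (2). ∎

#### B.3.2 The Scalar Inequality

We use two estimates, which are proved in Section B.3.3. Write $\omega=(\mathbb E\sqrt W)^2$.

**Lemma B.4.** *For $m\in\mathbb R$ and $c>0$, $\ \mathbb E(|m+\sqrt cG|-x_0)^2\ge\min\{0.77c,\ 0.32x_0^2\}$.*

**Lemma B.5.** *For $1\le p<2$, we have $r-1\le1.54\,\delta$ and $\log(1+r-\omega)\le0.64\,\delta x_0^2$.*

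*Proof of Lemma B.3.* Let $T=\frac1{v+1}-\frac1{v+W}$, a bounded random variable. We must show that
$$\mathbb E[(u+W)^{-1/2}e^{zT}]\ge(u+r)^{-1/2}.$$
If $\mathbb ET\ge0$, this follows from Jensen's inequality, since $\mathbb E\log(u+W)\le\log(u+r)$.

Suppose that $\mathbb ET<0$, or equivalently $\mathbb E\frac W{v+W}<\frac1{v+1}$. Put $c=v/(v+1)$. By Cauchy–Schwarz,
$$\omega\le(v+r)\,\mathbb E\frac W{v+W}<\frac{v+r}{v+1}=r-c(r-1).$$
Thus $c(r-1)<r-\omega$. Combining this with (8) and Lemmas B.4 and B.5 gives, for every $m$,
$$2\,\mathbb EU(m+\sqrt cG)\ge\min\{1.54\,\delta c,\ 0.64\,\delta x_0^2\}\ge\log\big(1+c(r-1)\big).\tag{10}$$

Define $J(z)=\mathbb E[(v+W)^{-1/2}e^{zT}]$. Completing the square shows that
$$\sqrt{v+1}\,J(a^2/2)=\frac{(f*\varphi_v)(a)}{\varphi_{v+1}(a)}=r^{-1/2}\,\mathbb E\exp U\Big(\frac a{v+1}+\sqrt cG\Big).$$
By Jensen's inequality, (10) and $u\le rv$, every $z\ge0$ satisfies
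$$(v+1)J(z)^2\ge\frac{1+c(r-1)}r=\frac{rv+1}{rv+r}\ge\frac{u+1}{u+r}.\tag{11}$$

It remains to change $v$ to $u$ in the prefactor. Since $\mathbb EW>1$, we have $\mathbb P(T>0)>0$. Hence $J(z)\to\infty$ as $z\to\infty$, and $J$ has a minimizer $z_*$ on $[0,\infty)$.

Let $\mathbb E_*$ denote expectation under the law of $W$ reweighted by $(v+W)^{-1/2}e^{z_*T}/J(z_*)$. First-order optimality gives $\mathbb E_*T\ge0$ and $z_*\mathbb E_*T=0$. Therefore $\mathbb E_*\frac1{v+W}\le\frac1{v+1}$, and $(z-z_*)\mathbb E_*T\ge0$ for all $z\ge0$. Jensen's inequality now yields
$$\mathbb E\big[(u+W)^{-1/2}e^{zT}\big]=J(z_*)\,\mathbb E_*\Big[\Big(1+\frac{u-v}{v+W}\Big)^{-1/2}e^{(z-z_*)T}\Big]\ge J(z_*)\sqrt{\frac{v+1}{u+1}}.$$
By (11), the right side is at least $(u+r)^{-1/2}$. ∎

#### B.3.3 The Two Estimates

*Proof of Lemma B.4.* For $\mu\ge0$, let
$$M(\mu)=\mathbb E|\mu+G|=2\varphi(\mu)+\mu(2\Phi(\mu)-1),$$
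$$Q(\mu,b)=\mathbb E(|\mu+G|-b)^2=1+\mu^2-2bM(\mu)+b^2.$$
Set $\mu_0=1.2$ and $b_0=\mu_0/(2\Phi(\mu_0)-1)$. We have $M'=2\Phi-1$, and $M'(\mu)/\mu$ is decreasing. Hence $Q(\cdot,b_0)$ is minimized at $\mu_0$, with value
$$\lambda=1+b_0^2-\mu_0^2-4b_0\varphi(\mu_0).$$
The values $\Phi(1.2)=0.884930\ldots$ and $\varphi(1.2)=0.194186\ldots$ give $b_0=1.5587\ldots$ and $\lambda=0.7788\ldots$. In particular, $\lambda>0.77$ and $\lambda/b_0^2>0.32$.

We extend the bound $Q\ge\lambda$ to all $b\ge b_0$. Write $Q=\operatorname{Var}|\mu+G|+(M(\mu)-b)^2$. The variance is nondecreasing in $\mu$, since its derivative is
$$2(\mu-MM')=2\operatorname{Cov}\big(|\mu+G|,\ \tanh(\mu|\mu+G|)\big)\ge0.$$
Here the hyperbolic tangent is the conditional mean of $\operatorname{sign}(\mu+G)$ given $|\mu+G|$. If $M(\mu)\le b_0$, then $Q(\mu,b)\ge Q(\mu,b_0)\ge\lambda$. Otherwise, choose $\mu_1\in(0,\mu)$ with $M(\mu_1)=b_0$. Then $Q(\mu,b)\ge\operatorname{Var}|\mu_1+G|=Q(\mu_1,b_0)\ge\lambda$.

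By scaling, the expectation in the lemma is at least $\lambda c$ when $c\le c_0:=x_0^2/b_0^2$. For $c>c_0$, condition on an independent Gaussian summand of variance $c-c_0$. This gives the bound $\lambda c_0$. ∎

*Proof of Lemma B.5.* We regard all constants as functions of $\xi=1/p=\frac12+\delta\in[\frac12,1]$. We use the identity $k^2\psi'(kx)=\sum_{i=0}^{k-1}\psi'(x+i/k)$, and the fact that $\psi'$ is convex and decreasing.

*Step 1: the divergence.* Equation (1) gives $e^{2(D+\delta)}=\frac\pi6\,\Gamma(3\xi+1)/\Gamma(\xi+1)^3$. Therefore
$$2D''=\psi'(\xi+\tfrac13)+\psi'(\xi+\tfrac23)-2\psi'(\xi+1)\ge|\psi''(2)|>0.4.$$
Also $D\ge0$, and $D=0$ at $\delta=0$. Taylor's theorem and convexity now give
$$0.1\,\delta\le D/\delta\le\log\pi-1<0.145.\tag{12}$$

*Step 2: the constant $\kappa_p$.* Let $g(x)=\frac3{6x+1}-\psi(x+1)+\log x$, which tends to zero at infinity. For $x\ge\frac12$,
$$\frac d{dx}\big[g(x)-g(x+1)\big]=\frac{49-192x-216x^2}{x(x+1)^2(6x+1)^2(6x+7)^2}<0.$$
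Thus $g(x)>g(x+1)$, and iterating gives $g(x)>0$. It follows that
$$(\log\kappa_p^{-2})'=2(\psi(\xi+1)-\log\xi)\le\frac1{\delta+2/3}.$$
Integrating from $\delta=0$ gives $\kappa_p^{-2}\le1+1.5\delta$.

*Step 3: the first claim.* With $t=D/\delta$, Steps 1 and 2 give
$$r=\kappa_p^{-2}e^{2\delta(t-\log(1+t))}\le\kappa_p^{-2}e^{\delta t^2}\le(1+1.5\delta)e^{0.022\delta}\le1+1.54\delta.$$
By convexity, the last inequality need only be checked at $\delta=0$ and $\delta=\frac12$.

*Step 4: the second claim.* The moment formula gives $r/\omega=\frac2\pi\,\Gamma(\xi)\Gamma(3\xi)/\Gamma(2\xi)^2$. Its logarithm has second derivative
$$\psi'(\xi+\tfrac13)+\psi'(\xi+\tfrac23)-2\psi'(\xi+\tfrac12)\ge0.$$
Comparison with the chord gives $\log(r/\omega)\le2\delta\log(4/\pi)\le0.484\delta$. Since $1-e^{-z}\le z/(1+z/2)$ for $z\ge0$,
$$r-\omega\le\frac{0.484\,\delta\,(1+1.54\delta)}{1+0.242\delta}\le\delta(0.64+0.268\delta).$$
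The last inequality is equivalent to $0.156-0.32248\,\delta+0.064856\,\delta^2\ge0$. This quadratic decreases on $[0,\frac12]$ and exceeds $0.01$ at $\frac12$.

Finally, (12) gives $x_0^2\ge1+0.1\delta$, so
$$e^{0.64\delta x_0^2}-1\ge0.64\,\delta(1+0.1\delta)+\tfrac12(0.64\delta)^2\ge\delta(0.64+0.268\delta).\qquad∎$$

### B.4 Proof of Theorem 4.4(b): The Extremal Designs

The scale $s$ is absorbed by the optimization over $t$, so (2) gives $\mathrm{BF}_p\ge\rho_p^n$.

For the converse, take a design whose rows have disjoint supports. Let $k\ge1$ rows have a single entry $1$ and response $1$. Let the other $n-k$ rows have $m$ entries $m^{-1/2}$ and response $0$. Put $\alpha=k/n$, so that $Z_2=(2\pi e\alpha)^{-n/2}$. By the local central limit theorem, as $m\to\infty$,
$$Z_p\to(2\pi\sigma^2)^{-(n-k)/2}N_p^{-k}(e\alpha)^{-n/p}.$$
Using (1), we obtain
$$\tfrac1n\log\mathrm{BF}_p\to-\log\sigma+\alpha(D+\delta)-\delta\log(e\alpha).$$
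The right side is minimized at $\alpha_*=\delta/(D+\delta)\in(0,1)$, where it equals $\log\rho_p$. Taking $k=\lceil n\alpha_*\rceil$ changes this value by $O(n^{-2})$, which proves the claim. ∎

### B.5 Proof of Theorem 4.4(c): Upper Bound for $p<2$

Assume $n\ge3$, $XX^\top=I$ and, after a rotation, $Y=e_1$. Let $\nu^\top$ be the first row of $X$, and let $X'$ consist of the other rows. Write $f_p=\mathbb E\varphi_W$, now without rescaling. Let $\mathbf W$ be diagonal with independent copies of $W$ as entries.

Given $\mathbf W$, the vector $X\theta$ is Gaussian. Conditioning on its last $n-1$ coordinates gives
$$\pi_p^*(te_1)=t^{-1}\,\mathbb E\big[\Delta\,\chi(S/t^2)\big],\qquad \Delta=\det(2\pi X'\mathbf WX'^\top)^{-1/2},\qquad\chi(w)=\varphi_w(1).$$
Here $S$ is the conditional variance of the first coordinate, so $S\le\sum_j\nu_j^2W_j$. Lemma A.3 gives $\mathbb E\Delta\le N_p^{1-n}$.

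The function $\chi$ has bounded derivative and increases on $(0,1]$. It is convex on $(0,\frac16]$, since $\chi''(w)=\chi(w)(1-6w+3w^2)/(4w^4)$. Let $\bar\chi$ agree with $\chi$ on $(0,\frac16]$ and continue linearly with slope $\sup\chi'$. Then $\bar\chi$ is convex and increasing, and for an absolute constant $C$,
$$\chi(w)\le\bar\chi(w)\le\chi(w)+C(6w)^{(n-1)/2}.$$

The factor $\Delta$ is nonincreasing in each $W_j$. Harris's inequality, followed by Jensen's inequality with weights $\nu_j^2$, gives
$$\mathbb E\big[\Delta\,\chi(S/t^2)\big]\le\mathbb E\Delta\cdot\mathbb E\bar\chi\Big(\sum_j\nu_j^2W_j/t^2\Big)\le N_p^{1-n}\,\mathbb E\bar\chi(W/t^2).$$
Consequently,
$$Z_p\le N_p^{1-n}\Big(\sup_{t>0}t^nf_p(t)+C\,6^{(n-1)/2}\,\frac{\mathbb E|\theta_1|^{n-1}}{\mathbb E|G|^{n-1}}\Big).$$
By Stirling's formula, $\mathbb E|\theta_1|^{n-1}=O((n/e)^{n/p})$, while $\mathbb E|G|^{n-1}$ grows faster than any exponential. The second term is therefore negligible relative to the first. Equation (4) and Proposition 4.1 complete the proof. ∎
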